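\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mmd}{\mathrm{MMD}^2_u}
\newcommand{\mmdlo}{\underline{\mathrm{MMD}}^2_u}
\newcommand{\mmdhi}{\overline{\mathrm{MMD}}^2_u}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the MMD Bounds\\ for Arbitrarily Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two samples have missing entries, their Maximum Mean Discrepancy (MMD) statistic is unknown, but it can still be confined to an interval. Zeng, Adams and Bodenham found such an interval for the Laplacian kernel and used it to build a two-sample test. We give a short, self-contained proof of their main theorem, with the same bounds in every dimension. One application of the second derivative test replaces both their univariate case analysis and their induction on the number of missing components. For $N$ observations in $\R^d$, the bounds cost $O(dN^2)$ operations when $d>1$, and $O(N)$ operations after one sort when $d=1$. The original linear estimate counts only candidate points, whereas ours counts every operation. We also show that the cost of the sort cannot be avoided using arithmetic, exponentials and comparisons.
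\end{abstract}

\section{Introduction}

A two-sample test asks whether two sets of observations come from the same distribution. The test based on the Maximum Mean Discrepancy (MMD) \cite{gretton} applies in any dimension, but its statistic requires complete data. If the chance that an entry is missing depends on its value, then deleting or imputing incomplete observations can make samples from one distribution look different.

Zeng, Adams and Bodenham \cite{zab} avoid this problem with their test MMD-Miss, which rejects only if every possible value of the missing entries would lead to rejection. Their main result \cite[Theorem~1]{zab} states that, for the Laplacian kernel and samples of sizes $n_1,n_2$ in $\R^d$, bounds on the statistic are available at cost $O(n_1+n_2)$ if $d=1$ and $O(d(n_1+n_2)^2)$ if $d>1$. Since the statistic always lies in $[-2,2]$, the substance of the theorem is in the particular bounds, which are given in \cite[Appendices~A.5 and~A.6]{zab}.

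The difficult step is to locate the extreme values of a signed sum $T$ of Laplacian kernels. In one dimension, the original proof treats the two tails and the gaps between observations separately. Within a gap it counts the zeros of $T$ and then distinguishes cases by the signs of $T'$ and $T''$. An induction extends the conclusion to several missing components.

In this paper, we look only at a point where $T$ is largest. Suppose that $T$ is positive there and that some free coordinate differs from that coordinate of every kernel centre. In that direction $T''=\beta^2T>0$, where $\beta$ is the kernel parameter, and this cannot happen at a maximum. The argument is the same in every dimension, and the bounds follow from it by comparing sums term by term.

\paragraph{The meaning of linear time.}
For $d=1$, the estimate in \cite[Appendix~A.5]{zab} is a count of the points at which $T$ must be evaluated. We obtain that count for data in any order. Each evaluation is itself a sum over the data, however, so direct computation takes quadratic time. We therefore prove more: after the observed values are sorted, the whole computation takes linear time. A separate proposition, not needed for the theorem, shows that a linear bound on all operations is false for unsorted real inputs in the computation tree model.

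\section{Background}

\paragraph{Related Work.}
The bounds, and the plan of grouping pairs of observations by how many are incomplete, are due to \cite{zab}. The shortest earlier route that we know to their univariate lemma is implicit in Song, Zhang and Hickernell \cite[proof of Proposition~5.2]{song}. They write down the interpolation weights of the kernel $e^{-|s-t|}$ to the left of, between, and to the right of the nodes. These weights are nonnegative with sum at most one, which implies the lemma. Our argument needs neither these formulas nor a separate passage to higher dimensions. It is an instance of the classical maximum principle for $f''=\beta^2f$; see \cite[Chapter~1]{protter}.

The recursion that we use for exponential sums is also known. It appears in fast summation on the line \cite{yarvin}. Bodenham and Kawahara \cite{eummd} use it for the MMD statistic of complete data, and Zhong et al.\ \cite{zhong} run it in both directions to obtain row sums of kernel matrices. Our contribution is the short proof that these two ideas give. That proof assumes no result from the papers cited.

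\paragraph{Maximum Mean Discrepancy.}
Let $X=(x_1,\ldots,x_{n_1})$ and $Y=(y_1,\ldots,y_{n_2})$ be samples in $\R^d$, with $n_1,n_2\ge2$. Put $N=n_1+n_2$ and list the pooled observations as $z_1,\ldots,z_N$, with $X$ first. Fix $\beta>0$ and let $k(x,y)=\exp(-\beta\|x-y\|_1)$. The unbiased MMD statistic is
\begin{equation}\label{eq:mmd}
\mmd(X,Y)=\sum_{i<j}w_{ij}\,k(z_i,z_j),\qquad
w_{ij}=\begin{cases}
c_1 & i,j\le n_1,\\
c_2 & i,j>n_1,\\
-c_3 & \text{otherwise},
\end{cases}
\end{equation}
where $c_1=\frac{2}{n_1(n_1-1)}$, $c_2=\frac{2}{n_2(n_2-1)}$ and $c_3=\frac{2}{n_1n_2}$. We write $w^{\pm}=\max\{\pm w,0\}$.

\paragraph{Missing Data.}
Let $z_i(u)$ be the $u$th component of $z_i$, and let $U_i\subseteq\{1,\ldots,d\}$ index the components of $z_i$ that are missing. Their values are arbitrary real numbers. The sets
\[
I=\{i:U_i\neq\emptyset\},\qquad C=\{i:U_i=\emptyset\}
\]
index the incomplete and the complete observations. We write $m_1$ and $m_2$ for the numbers of incomplete observations in $X$ and $Y$.

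\paragraph{Computational Cost.}
An arithmetic operation, a comparison and an evaluation of $\exp$ each count as one operation.

\section{Bounding MMD by a Maximum Principle}

Grouping the pairs in \eqref{eq:mmd} by whether they have zero, one or two incomplete members gives
\begin{equation}\label{eq:split}
\mmd(X,Y)=A+\sum_{i\in I}T_i(z_i)+\sum_{\substack{i,j\in I\\ i<j}}w_{ij}\,k(z_i,z_j),
\end{equation}
where
\[
A=\sum_{\substack{i,j\in C\\ i<j}}w_{ij}\,k(z_i,z_j),\qquad
T_i(z)=\sum_{j\in C}w_{ij}\,k(z,z_j).
\]
The term $A$ is known. In the last sum of \eqref{eq:split}, leaving components out of a distance can only reduce it, so
\begin{equation}\label{eq:kstar}
0<k(z_i,z_j)\le k^*_{ij}:=\exp\Big(-\beta\sum_{u\notin U_i\cup U_j}|z_i(u)-z_j(u)|\Big).
\end{equation}
It remains to find computable numbers with $L_i\le T_i(z_i)\le H_i$.

\begin{definition}
Let $i\in I$. An \emph{imputation} of $z_i$ is a point $g\in\R^d$ that agrees with $z_i$ outside $U_i$. The \emph{grid} $G_i$ is the finite set of imputations with $g(u)\in\{z_j(u):j\in C\}$ for every $u\in U_i$.
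\end{definition}

\begin{lemma}\label{lem:max}
Let $T(z)=\sum_{j\in C}a_jk(z,z_j)$ with arbitrary real coefficients $a_j$. Then, for every $i\in I$,
\[
\min\big(\{0\}\cup T(G_i)\big)\le T(z_i)\le\max\big(\{0\}\cup T(G_i)\big).
\]
\end{lemma}

Appendix~\ref{app:max} gives the proof. The statement contains both Lemma~1 and Lemma~2 of \cite{zab}.

\paragraph{Univariate Samples.}
When $d=1$, the grid is the set of observed values, and we can search all of it. Put
\begin{equation}\label{eq:uni}
L_i=\min\big(\{0\}\cup\{T_i(z_j):j\in C\}\big),\qquad
H_i=\max\big(\{0\}\cup\{T_i(z_j):j\in C\}\big).
\end{equation}
The function $T_i$ depends only on which sample contains $z_i$, so at most $2N$ function values are needed in total.

\paragraph{Multivariate Samples.}
When $d>1$, the grid may be exponentially large, so we bound each kernel on it separately. For $i\in I$ and $j\in C$, let
\[
r_j(u)=\max_{h\in C}|z_h(u)-z_j(u)|,\qquad
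\rho_{ij}=\exp\Big(-\beta\sum_{u\in U_i}r_j(u)\Big),
\]
and put
\begin{equation}\label{eq:multi}
L_i=\min\Big\{0,\sum_{j\in C}(w^+_{ij}\rho_{ij}-w^-_{ij})k^*_{ij}\Big\},\qquad
H_i=\max\Big\{0,\sum_{j\in C}(w^+_{ij}-w^-_{ij}\rho_{ij})k^*_{ij}\Big\}.
\end{equation}

\paragraph{Bounds for the Statistic.}
We can now state the theorem of Zeng, Adams and Bodenham in explicit form.

\begin{theorem}\label{thm:main}
Define $L_i,H_i$ by \eqref{eq:uni} if $d=1$ and by \eqref{eq:multi} if $d>1$, and let
\begin{align*}
\mmdlo(X,Y)&=A+\sum_{i\in I}L_i-\sum_{i,j\in I,\ i<j}w^-_{ij}k^*_{ij},\\
\mmdhi(X,Y)&=A+\sum_{i\in I}H_i+\sum_{i,j\in I,\ i<j}w^+_{ij}k^*_{ij}.
\end{align*}
Whatever the missing values are,
\begin{equation}\label{eq:main}
\mmdlo(X,Y)\le\mmd(X,Y)\le\mmdhi(X,Y).
\end{equation}
When $d=1$, both bounds can be computed by sorting the observed values once and performing $O(n_1+n_2)$ further operations. When $d>1$, they can be computed in $O(d(n_1+n_2)^2)$ operations.
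\end{theorem}

The two cases are proved in Appendices~\ref{app:uni} and~\ref{app:multi}. Appendix~\ref{app:same} matches these bounds with those of \cite{zab} and deals with strictness of the inequalities.

The total univariate cost is linear if the data arrive in order, or if they are stored in a fixed number of bits so that radix sort applies. For arbitrary real inputs it is $O(N\log N)$, and this order is optimal in the following sense. A \emph{computation tree} is an algorithm whose steps apply $+,-,\times,\div$ or $\exp$ to inputs, real constants and earlier results, never dividing by zero, or branch three ways on the sign of such a quantity.

\begin{proposition}\label{prop:sort}
Let $d=1$, $m_1=m_2=m\ge0$ and $n_1=n_2=m+\ell$, where $\ell\ge2$. A computation tree that returns $\mmdlo(X,Y)$ for all real observed values has depth at least $\log_3(\ell!)$.
\end{proposition}

See Appendix~\ref{app:sort} for the proof.

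\section{Two-Sample Testing with the Bounds}

\paragraph{Bounding the permutation $p$-value.}
We recall how \cite{zab} turns the bounds into a test. Let $(X_b,Y_b)$, $b=1,\ldots,B$, be obtained from independent uniform permutations of the pooled sample, and put
\[
\overline p=\frac{1+\#\{b:\mmdhi(X_b,Y_b)\ge\mmdlo(X,Y)\}}{B+1}.
\]
By \eqref{eq:main}, every $b$ with $\mmd(X_b,Y_b)\ge\mmd(X,Y)$ is counted. Hence $\overline p$ is at least the permutation $p$-value of the complete data. With $\beta$ fixed in advance, rejecting when $\overline p\le\alpha$ therefore has no larger Type~I error than the complete-data test, under any missingness mechanism.

\paragraph{Cost of the univariate test.}
A permutation changes the sample labels but not the pooled values. As in the complete-data algorithm of \cite{eummd}, one sort serves all permutations, so $\overline p$ costs $O(N\log N+BN)$ operations.

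\section{Conclusion}

The MMD-Miss bounds rest on one fact: a sum of Laplacian kernels can have a positive maximum or a negative minimum only on the grid generated by its centres. The second derivative test proves this in all dimensions at once.

\paragraph{Limitations.}
We recover the existing bounds, so the power of the test is unchanged. The argument depends on the exponential form of the kernel and fails for the Gaussian kernel. Proposition~\ref{prop:sort} concerns exact computation in the stated model, and says nothing about approximations or looser bounds. The normal approximation in \cite[Theorem~3]{zab} is a separate result that we do not treat. All comparisons with \cite{zab} refer to its arXiv text of May 2024; we have not examined the journal text.

\appendix

\section*{Overview of Appendix}

Appendix~\ref{app:details} proves Lemma~\ref{lem:max} and Theorem~\ref{thm:main}. Appendix~\ref{app:extra}, on which those proofs do not depend, compares our statement with the original one and proves Proposition~\ref{prop:sort}.

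\section{Mathematical Details}\label{app:details}

\subsection{Proof of Lemma~\ref{lem:max}}\label{app:max}

The lower bound is the upper bound applied to $-T$, and the upper bound is trivial unless $T(z_i)>0$. Assume this. On the affine space of imputations of $z_i$, the function $T$ is continuous and tends to $0$ at infinity. It therefore attains its maximum at some $g$, with $T(g)\ge T(z_i)>0$.

Suppose that $g\notin G_i$. Then some $u\in U_i$ has $g(u)\ne z_j(u)$ for all $j\in C$. Let $e_u$ be the $u$th coordinate vector. Near $t=0$, each term of $f(t)=T(g+te_u)$ is a constant multiple of $e^{\beta t}$ or of $e^{-\beta t}$. Thus $f''(0)=\beta^2f(0)>0$, which is impossible at a maximum. Hence $g\in G_i$. \qed

\subsection{Proof of Theorem~\ref{thm:main} when $d=1$}\label{app:uni}

Lemma~\ref{lem:max} says that $L_i\le T_i(z_i)\le H_i$. Substituting this and \eqref{eq:kstar} into \eqref{eq:split} gives \eqref{eq:main}.

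For the cost, sort the observed values as $v_1\le\dots\le v_\ell$ and write $T_i(z)=\sum_sa_sk(z,v_s)$. Then $T_i(v_s)=P_s+a_s+Q_s$, where
\[
P_s=\sum_{t<s}a_tk(v_s,v_t),\qquad Q_s=\sum_{t>s}a_tk(v_s,v_t).
\]
We have $P_1=Q_\ell=0$ and, because distances add along the line,
\[
P_{s+1}=k(v_s,v_{s+1})(P_s+a_s),\qquad Q_s=k(v_s,v_{s+1})(Q_{s+1}+a_{s+1}).
\]
Running these recursions twice, with the weights for $i\le n_1$ and for $i>n_1$, gives every $L_i$ and $H_i$ in $O(N)$ operations. It also gives $A=\sum_sP_s$, where $P_s$ is taken from the run for the sample to which $v_s$ belongs. Finally, $k^*_{ij}=1$ for $i,j\in I$, so the last sums in the lower and upper bounds equal $c_3m_1m_2$ and $c_1\binom{m_1}{2}+c_2\binom{m_2}{2}$, respectively. \qed

\subsection{Proof of Theorem~\ref{thm:main} when $d>1$}\label{app:multi}

If $g\in G_i$ and $j\in C$, then $|g(u)-z_j(u)|\le r_j(u)$ for all $u\in U_i$, and so
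\[
\rho_{ij}k^*_{ij}\le k(g,z_j)\le k^*_{ij}.
\]
Applying this to each term of $T_i(g)=\sum_{j\in C}(w^+_{ij}-w^-_{ij})k(g,z_j)$ shows that $[L_i,H_i]$ contains $T_i(G_i)$. It also contains $0$, so it contains $T_i(z_i)$ by Lemma~\ref{lem:max}. As before, \eqref{eq:split} and \eqref{eq:kstar} give \eqref{eq:main}.

There are at most $dN$ numbers $r_j(u)$, each costing $O(N)$ operations. After that, each of the $O(N^2)$ required numbers $k(z_i,z_j)$, $k^*_{ij}$ and $\rho_{ij}$ costs $O(d)$, and forming the sums costs $O(N^2)$. \qed

\section{Additional Results}\label{app:extra}

\subsection{Agreement with the Original Bounds}\label{app:same}

\paragraph{Notation.}
Our $A$ is the term $A_2$ of \cite{zab}. For $d=1$, our $L_i$ and $H_i$ are their $\min S_1$ and $\max S_1$ when $i\le n_1$, and their $\min S_2$ and $\max S_2$ otherwise. (The letters $x$ and $y$ are interchanged in their printed definitions of $T_2$ and $S_2$; we read these as their term $A_4$ requires.) For $d>1$, our $r_j(u)$ are their $\tilde x_j(u)$ and $\tilde y_j(u)$, and $k^*_{ij}$ is their incomplete kernel. Then $\sum_{i\in I}H_i=C_1+C_3$ and $\sum_{i\in I}L_i=C_2+C_4$ in their notation. The bounds thus coincide in both cases.

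\paragraph{Strictness.}
In \cite{zab}, the decomposition is stated for $m_1,m_2\ge1$, and the bounds are written with strict inequalities. Assume $m_1,m_2\ge1$. The last sum in \eqref{eq:split} has a term of negative weight, so $k>0$ makes the upper bound strict. If $\max\{m_1,m_2\}\ge2$, that sum also has a term of positive weight, and the lower bound is strict too. This leaves the lower bound when $m_1=m_2=1$.

If $d=1$, equality would force the two missing values to be the same number $z$, with $T_i(z)=L_i\le0$ for both $i\in I$. Let $F_X,F_Y>0$ be the sums of $k(z,\cdot)$ over the observed values of $X$ and $Y$. Then $c_1F_X\le c_3F_Y$ and $c_2F_Y\le c_3F_X$, which contradicts $c_1c_2>c_3^2$. So the bound is strict.

If $d>1$, equality can occur, so the strict sign in \cite{zab} must be relaxed in this one case. Choose $t$ with $e^{-\beta t}=1/2$, and take
\[
X=\big((0,\ast),(t,0)\big),\qquad Y=\big((t,\ast),(0,0)\big),
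\]
where $\ast$ marks a missing entry. If both missing entries are $0$, the statistic and its lower bound both equal $-1/2$.

\subsection{Proof of Proposition~\ref{prop:sort}}\label{app:sort}

The model is that of Ben-Or \cite{benor}, adapted to allow exponentials. The use of analytic continuation for lower bounds goes back at least to Shamos and Yuval \cite{shamos}. We need two standard facts about a holomorphic function $f\not\equiv0$ on a connected open set $D\subseteq\mathbb C^\ell$: the set $\{v\in D:f(v)\ne0\}$ is connected, and the real zeros of $f$ form a Lebesgue null set in $\R^\ell$.

Give both samples the same observed values $v_1,\ldots,v_\ell$, in arbitrary order. Since $c_1=c_2>c_3$, every $T_i$ is positive and every $L_i$ is $0$. Hence
\[
\mmdlo(X,Y)=2(c_1-c_3)\sum_{s<t}e^{-\beta|v_s-v_t|}-c_3(\ell+m^2).
\]
For each permutation $\pi$, this agrees on the open cone $v_{\pi(1)}<\dots<v_{\pi(\ell)}$ with the entire function
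\[
\Phi_\pi(v)=2(c_1-c_3)\sum_{s<t}e^{\beta(v_{\pi(s)}-v_{\pi(t)})}-c_3(\ell+m^2).
\]
These $\ell!$ functions are distinct, because exponentials of distinct linear forms are linearly independent.

A tree of depth $h$ has at most $3^h$ leaves. Consider a leaf that is reached for some $v\in\R^\ell$. The operations on its path define its output as a holomorphic function on a connected open set $D\subseteq\mathbb C^\ell$ containing every real $v$ that reaches the leaf. To obtain $D$, start with $\mathbb C^\ell$ and remove the zeros of each divisor in turn; the first fact keeps the set connected.

Each cone has positive measure, so some leaf is reached from a non-null subset of it. By the second fact, the output of that leaf equals the corresponding $\Phi_\pi$ on all of $D$. Distinct entire functions cannot agree on $D$, so different cones need different leaves. Therefore $3^h\ge\ell!$. \qed

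\begin{thebibliography}{9}

\bibitem{benor}
M.~Ben-Or. Lower bounds for algebraic computation trees. In \emph{Proceedings of the 15th ACM Symposium on Theory of Computing}, 1983.

\bibitem{eummd}
D.~A. Bodenham and Y.~Kawahara. euMMD: efficiently computing the MMD two-sample test statistic for univariate data. \emph{Statistics and Computing}, 33, 2023. doi:10.1007/s11222-023-10271-x.

\bibitem{gretton}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf and A.~Smola. A kernel two-sample test. \emph{Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem{protter}
M.~H. Protter and H.~F. Weinberger. \emph{Maximum Principles in Differential Equations}. Prentice-Hall, 1967.

\bibitem{shamos}
M.~I. Shamos and G.~Yuval. Lower bounds from complex function theory. In \emph{Proceedings of the 17th Symposium on Foundations of Computer Science}, 1976.

\bibitem{song}
G.~Song, H.~Zhang and F.~J. Hickernell. Reproducing kernel Banach spaces with the $\ell^1$ norm. \emph{Applied and Computational Harmonic Analysis}, 34, 2013. Numbering as in arXiv:1101.4388.

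\bibitem{yarvin}
N.~Yarvin and V.~Rokhlin. An improved fast multipole algorithm for potential fields on the line. \emph{SIAM Journal on Numerical Analysis}, 36, 1999.

\bibitem{zab}
Y.~Zeng, N.~M. Adams and D.~A. Bodenham. MMD two-sample testing in the presence of arbitrarily missing data. arXiv:2405.15531, 2024. Journal version in \emph{Transactions on Machine Learning Research}, 2025.

\bibitem{zhong}
S.~Zhong, Y.~Yang, D.~Gong and J.~Fu. Finite-sample unbiased variance of MMD under unbalanced sampling: exact estimation and quasi-linear computation. arXiv:2601.13874, 2026.

\end{thebibliography}

\end{document}
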